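\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,left=1in,right=1in,top=1.25in,bottom=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\vb}[1]{\mathbf{#1}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\oo}{\mathfrak{o}}
\newcommand{\av}[1]{\langle #1\rangle}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\let\epsilon=\varepsilon
\let\phi=\varphi

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{result}[theorem]{Result}
\newtheorem{definition}[theorem]{Definition}
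\newenvironment{remarks}{\par\vspace{1ex}\noindent\textbf{Remarks.}\begin{itemize}\setlength\itemsep{0pt}}{\end{itemize}\par\vspace{1ex}}

\title{A short proof of the resolvent equations for products with a rotationally invariant non-Hermitian matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the product $\A\B$ of two large independent matrices with bounded norms and converging $*$-moments, where $\B$ is rotationally invariant. Bousseyroux and Potters used replicas to express the Stieltjes transform and the self-overlap function of $\A\B$ through the transforms $\R_1$ and $\R_2$ of $\B$. We prove their equations from asymptotic freeness by summing one geometric series. Both quantities are defined by the hermitized resolvent, with $N\to\infty$ taken before the regularization is removed. The regularized system has exactly one solution at every point of the plane, and this solution selects the branches of $\R_1$ and $\R_2$. The unregularized equations hold wherever their terms are defined on these branches.
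\end{abstract}

\section{Introduction}

Large independent matrices in generic relative position behave like free operators \cite{V91,MS}. For Hermitian matrices, this reduces the spectrum of a sum to a scalar equation involving the $R$-transform. For non-Hermitian matrices one first hermitizes, and the $R$-transform becomes a $2\times2$ matrix \cite{FZ,JNPZ}. Bousseyroux and Potters \cite{BPR} describe its entries, $\R_1$ and $\R_2$, as derivatives of a spherical integral.

Products were studied diagrammatically in \cite{BJN}. The main result of \cite{BP}, Result~2 there, is a system of two scalar equations for $\A\B$, where $\A$ is arbitrary and $\B$ is rotationally invariant. It is derived by a replica computation and a saddle point at large regularization, followed by a continuation along branches that are left unspecified. The extension to block matrices in \cite{Bblock} also rests on replicas.

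The closest rigorous work is the theory of subordination \cite{Biane,V00}, in its operator-valued additive \cite{BMS} and multiplicative \cite{BSTV} forms. Combined with a linearization by larger matrices, it gives an algorithm for the Brown measure of any polynomial in free variables \cite{BSS}. That route uses freeness with amalgamation, fixed point theory for holomorphic maps and analytic continuation.

In this paper, we prove the equations of \cite{BP} directly from the definition of freeness, for matrices with bounded norms and converging moments. After regularization, the equations say that two $2\times2$ block resolvents, one built from $\A$ and one from $\B$, have the same block trace. Let $\vb a$ and $\vb b$ be their normalized centered parts. The hermitized resolvent of $\A\B$ is then an explicit function of $\A$ plus a geometric series in $\vb a\vb b$, and freeness makes the trace of every term of the series vanish. Taking imaginary parts in the equations shows that the series converges in mean square, however small the regularization. No continuation is therefore needed, and every solution gives the correct answer. The same imaginary parts give a solution by Brouwer's theorem. We then remove the regularization at all points where the limiting formulas are defined.

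Several of these ideas are borrowed. Centering resolvents is Haagerup's method \cite{Haagerup}. Lehner \cite{Lehner} expands the resolvent of a free sum in alternating centered products and studies its convergence in mean square. The fixed point map is modelled on those of \cite{BB,BMS}, and our key identity \eqref{key} is a subordination relation of the familiar kind. What we add is the short argument, in which the equations themselves force the series to converge, and the analysis of the unregularized limit.

\section{Main result}

We first fix the setting and recall the transforms. Let $\A_N$ and $\B_N$ be independent $N\times N$ matrices; $\A_N$ may be deterministic. We assume throughout that
\begin{itemize}\setlength\itemsep{0pt}
\item $\vb U\B_N\vb U^*$ has the law of $\B_N$ for every unitary $\vb U$;
\item for some constant $\ell\ge1$, we have $\|\A_N\|,\|\B_N\|\le\ell$ with probability tending to one;
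\item the normalized trace of each word in $\A_N,\A_N^*$, and of each word in $\B_N,\B_N^*$, converges in probability to a constant.
\end{itemize}
We write $\tau=\lim\frac1N\Tr$, and $\A,\B$ for the limiting operators (Appendix~\ref{reminder}). We leave aside the trivial case $\A=0$. Scalars stand for multiples of the identity, and $|\X|^2=\X\X^*$.

For $\omega=-i\epsilon$ with $\epsilon>0$, and $z\in\C$, set
\begin{equation}\label{g12}
\g_{1,\vb M}(\omega,z)=\tau\big[\omega(\omega^2-|z-\vb M|^2)^{-1}\big],\qquad
\g_{2,\vb M}(\omega,z)=-\tau\big[(z-\vb M)^*(\omega^2-|z-\vb M|^2)^{-1}\big].
\end{equation}
We drop the subscript $\vb M$ when $\vb M=\A\B$. As in \cite{BPR} and in the derivation of \cite{BP}, the Stieltjes transform $\g$ and the self-overlap function $\oo^2$ are given by
\begin{equation}\label{go}
\g(z)=\lim_{\epsilon\downarrow0}\g_2(-i\epsilon,z),\qquad
i\,\oo(z)=\lim_{\epsilon\downarrow0}\g_1(-i\epsilon,z),
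\end{equation}
when these limits exist. The transforms $\R_1$ and $\R_2$ are multivalued, so we describe them by parametrizing their graph.

\begin{definition}\label{defR}
For $\eta>0$ and $\zeta\in\C$, let $G=\g_{1,\B}(-i\eta,\zeta)$ and $E=\g_{2,\B}(-i\eta,\zeta)$. The values of $\R_{1,\B}(G,E)$ and $\R_{2,\B}(G,E)$ on the branch labelled by $(\eta,\zeta)$ are
\begin{equation}\label{R12}
\R_1=-i\eta-\frac{G}{G^2-|E|^2},\qquad
\R_2=\zeta+\frac{\overline E}{G^2-|E|^2}.
\end{equation}
Finite limits of such quadruples $(G,E,\R_1,\R_2)$ also count as points of the graph.
\end{definition}

These are the functional inverse formulas (35) and (36) of \cite{BPR}. The quadruple is real analytic in $(\eta,\zeta)$. For large $\eta$ it lies on the principal branch, the one defined by the spherical integral. We check this in Appendix~\ref{spherical}, which serves only to match the two definitions. Note that $G$ and $\R_1$ are purely imaginary.

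\begin{result}\label{main}
Under the assumptions above, let $z\in\C$.

\smallskip\noindent
\textup{(i)} Let $\omega=-i\epsilon$ with $\epsilon>0$. Given $\eta>0$, $\zeta\in\C$ and $s>0$, take $G,E,\R_1,\R_2$ from Definition~\ref{defR} and put
\begin{equation}\label{defQ}
\X=z-\R_2\A,\qquad \Q=(\omega-s\R_1\A\A^*)(\omega-\R_1/s)-|\X|^2 .
\end{equation}
Then $\Q$ is invertible, and exactly one triple $(\eta,\zeta,s)$ solves
\begin{equation}\label{system}
G=(s\omega-\R_1)\,\tau[\A\A^*\Q^{-1}],\qquad
E=-\tau[\A\X^*\Q^{-1}],\qquad
s^2=\frac{\tau[\Q^{-1}]}{\tau[\A\A^*\Q^{-1}]}.
\end{equation}
This solution is continuous in $\epsilon$, satisfies $\eta\ge\epsilon/\ell^2$, and gives
\begin{equation}\label{output}
\g_2(\omega,z)=-\tau[\X^*\Q^{-1}],\qquad
\g_1(\omega,z)=sG=(\omega-\R_1/s)\,\tau[\Q^{-1}].
\end{equation}

\noindent
\textup{(ii)} Call $z$ \emph{regular} if, along some sequence $\epsilon\downarrow0$, the pair $(\R_1,\R_2)$ of this solution has a finite limit at which
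\[
\Q_0=\R_1^2\A\A^*-|z-\R_2\A|^2
\]
is invertible. At a regular point, $G$, $E$ and the quantities in \eqref{go} converge along that sequence. Their limits satisfy
\begin{equation}\label{system0}
G=\tau\big[-\R_1\A\A^*\Q_0^{-1}\big],\qquad
E=-\tau\big[\A(z-\R_2\A)^*\Q_0^{-1}\big],
\end{equation}
\begin{equation}\label{output0}
\g(z)=-\tau\big[(z-\R_2\A)^*\Q_0^{-1}\big],\qquad
\oo(z)^2=G\,\R_1\,\tau\big[\Q_0^{-1}\big],
\end{equation}
where $\R_j=\R_{j,\B}(G,E)$ on the branch so selected.
\end{result}

The proof is in Appendix~\ref{proofmain}.

\begin{remarks}
\item Equations \eqref{system0} and \eqref{output0} are Result~2 of \cite{BP}. The branch is the one intended there: it is the principal branch for large $\epsilon$, and it is followed continuously as $\epsilon$ decreases. Neither factor has to be invertible, normal or centered.

\item Regularity only asks that the right-hand sides be defined on this branch. Section~\ref{applications} verifies it in the main cases, and Section~\ref{examples} shows that it can fail. Part (i) has no such condition, so the limit of \eqref{output} gives $\g(z)$ and $\oo(z)$ wherever they exist.

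\item The regularized system is a rewriting of the saddle point equations in the appendix of \cite{BP}. Our $s$ corresponds to the ratio $\sqrt{D/C}$ there.

\item As $\epsilon\downarrow0$, the density $\pi^{-1}\partial_{\bar z}\g_2$ converges weakly to the Brown measure of $\A\B$ \cite{BSS}. Reading this measure as the limit of the eigenvalues, or $\oo^2$ as a limit of eigenvector overlaps \cite{JNNPZ}, involves exchanging the limits in $N$ and $\epsilon$. This reading is a working assumption in \cite{BP}. We neither use it nor prove it.
\end{remarks}

\section{Applications}\label{applications}

We now follow the solution of \eqref{system} as $\epsilon\downarrow0$ in the two regions of interest. Both results are proved in Appendix~\ref{proofapp}.

\subsection{Inside the spectrum}

\begin{result}\label{bulk}
Suppose that $\B$ is not a scalar. Let $z\ne0$ be a point where the limits \eqref{go} exist and are finite, with $\oo(z)>0$. Then $z$ is regular, so \eqref{system0} and \eqref{output0} hold.
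\end{result}

\subsection{Outside the spectrum}

\begin{result}\label{outside}
Suppose that the operator $z-\A\B$ is invertible. Then one of the following holds.
\begin{itemize}\setlength\itemsep{0pt}
\item The point $z$ is regular, and \eqref{system0} and \eqref{output0} hold with $G=\R_1=0$.
\item As $\epsilon\downarrow0$, we have $(G,E)\to(0,0)$ and $|\R_1|+|\R_2|\to\infty$. Moreover $\g(z)=\oo(z)=0$, and \eqref{system0} and \eqref{output0} hold as limits: all four right-hand sides tend to zero.
\end{itemize}
\end{result}

\begin{remarks}
\item These two behaviours correspond to the regimes behind the boundaries of type 1 and type 2 in \cite{BP}. We do not revisit the computation of those curves.
\end{remarks}

\section{Examples}\label{examples}

\subsection{Two centered unitary matrices}

Let $\A$ and $\B$ be unitary with $\tau(\A)=\tau(\B)=0$. Take $s=1$, $\zeta=0$ and $\eta=1/r$. Definition~\ref{defR} gives $G=ir/(1+r^2)$, $\R_1=ir$ and $E=\R_2=0$. The last two equations of \eqref{system} hold, and the first becomes
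\[
\epsilon r^2+(\epsilon^2+|z|^2-1)\,r-\epsilon=0 .
\]
Its positive root is therefore the solution, and $\g_2=\bar z/((r+\epsilon)^2+|z|^2)$.

For $|z|>1$ we find $r\to0$ and $\g(z)=1/z$. For $|z|<1$ we find $r\to\infty$ and $\g(z)=0$. Both cases of Result~\ref{outside} thus occur. For $|z|=1$, every $r>0$ solves the unregularized system \eqref{system0}, so a selection rule is needed. Result~\ref{main} selects $r=1$, which gives $\oo(z)=1/2$.

\subsection{A scalar factor}

If $\B=1$, then $\R_1=0$ and $\R_2=1$ on every branch, and $\Q_0=-|z-\A|^2$. This operator is not invertible when $z$ is in the spectrum of $\A$, even where $\oo(z)>0$. This is why Result~\ref{bulk} excludes scalars. Part (i) of Result~\ref{main} still applies, and reduces to \eqref{g12} for $\vb M=\A$.

\appendix
\section{APPENDICES}

\subsection{Reminder on freeness and block matrices}\label{reminder}

We use one theorem on random matrices, Voiculescu's asymptotic freeness \cite{V91}, in the form given in \cite[Chapter~4]{MS}. Let $\A_N,\B_N$ be deterministic, of norm at most $\ell$, each with converging $*$-moments, and let $\vb U_N$ be Haar unitary. Then the joint $*$-moments of $\A_N$ and $\vb U_N\B_N\vb U_N^*$ converge almost surely to those of a free pair $\A,\B$. This pair can be realized, with norms at most $\ell$, in a $C^*$-algebra with a faithful tracial state $\tau$. Let $\mathcal A$ and $\mathcal B$ be the unital $C^*$-algebras generated by $\A$ and by $\B$. \emph{Free} means that a product of elements of trace zero, taken alternately from $\mathcal A$ and $\mathcal B$, has trace zero.

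In our setting we may replace $\B_N$ by $\vb U_N\B_N\vb U_N^*$, pass to almost surely convergent subsequences, and condition on $(\A_N,\B_N)$. The joint moments therefore converge in probability. By polynomial approximation of $x\mapsto(\epsilon^2+x)^{-1}$, the finite-$N$ versions of \eqref{g12} converge in probability to their values for the operators. From now on we work with the operators.

For a $2\times2$ matrix $\vb Z$ of operators, let $\av{\vb Z}=(\tau[\vb Z_{ij}])_{ij}\in M_2(\C)$, and call $\vb Z$ \emph{centered} if $\av{\vb Z}=0$. The map $\av{\cdot}$ is positive and faithful, it commutes with left and right multiplication by $M_2(\C)$, and $\av{\vb Z}^*\av{\vb Z}\le\av{\vb Z^*\vb Z}$. Expanding entries shows that an alternating product of centered elements of $M_2(\mathcal A)$ and $M_2(\mathcal B)$ is centered.

Write $\Im\vb Z=(\vb Z-\vb Z^*)/2i$. If $\Im\vb Z\ge c$ or $\Im \vb Z\le-c$ for some $c>0$, then $\vb Z$ is invertible, $\|\vb Z^{-1}\|\le1/c$, and
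\begin{equation}\label{im}
\Im(\vb Z^{-1})=-(\vb Z^{-1})^*(\Im\vb Z)\,\vb Z^{-1}.
\end{equation}
Finally, if $t\ne0$ is a scalar and $\Q=t\vb L-\X\X^*$ is invertible, the Schur complement formula reads
\begin{equation}\label{schur}
\begin{pmatrix}\vb L&\X\\ \X^*&t\end{pmatrix}^{-1}
=\begin{pmatrix}t\Q^{-1}&-\Q^{-1}\X\\ -\X^*\Q^{-1}&t^{-1}(1+\X^*\Q^{-1}\X)\end{pmatrix}.
\end{equation}
By cyclicity, the lower right entry has trace $\tau[\vb L\Q^{-1}]$.

\subsection{Proof of the main result \ref{main}}\label{proofmain}

Fix $z$ and $\omega=-i\epsilon$. Put $\delta=\epsilon/\ell^2$ and
\[
\Lambda=\begin{pmatrix}\omega&z\\ \bar z&\omega\end{pmatrix},\qquad
\D=\begin{pmatrix}\A&0\\0&1\end{pmatrix},\qquad
\BB=\begin{pmatrix}0&\B\\ \B^*&0\end{pmatrix},\qquad
\vb G=(\Lambda-\D\BB\D^*)^{-1}.
\]
By \eqref{schur}, $\g_1=\tau[\vb G_{11}]$ and $\g_2=\tau[\vb G_{21}]$.

\paragraph{Step 1. The system is a fixed point equation.}
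Encode the unknowns in the matrix
\[
W=\begin{pmatrix}-i\eta s&\zeta\\ \bar\zeta&-i\eta/s\end{pmatrix},\qquad V=-\Im W=\diag(\eta s,\eta/s)>0,
\]
and define in turn
\begin{align*}
\vb T&=(W-\BB)^{-1}, & K&=\av{\vb T}, & \vb b&=\vb TK^{-1}-1, & \Sigma&=W-K^{-1},\\
\vb P&=\D^*\vb H\D, & K'&=\av{\vb P}, & \vb a&=\vb PK'^{-1}-1, & W'&=\Sigma+K'^{-1},
\end{align*}
where $\vb H=(\Lambda-\D\Sigma\D^*)^{-1}$. Thus $\vb a\in M_2(\mathcal A)$ and $\vb b\in M_2(\mathcal B)$ are centered.

We compute imaginary parts, which also shows that the inverses exist. By \eqref{im}, $\Im K=\av{\vb T^*V\vb T}>0$. Applying \eqref{im} again gives
$-\Im (K^{-1})=\av{(1+\vb b)^*V(1+\vb b)}=V+\av{\vb b^*V\vb b}$. Hence
\begin{equation}\label{imS}
\Im\Sigma=\av{\vb b^*V\vb b}\ge0 ,
\end{equation}
and $\vb H$ exists. Since $\D\D^*\le\ell^2$,
\[
\Im\vb P=\epsilon\,\D^*\vb H^*\vb H\D+\vb P^*(\Im\Sigma)\vb P\ \ge\ \vb P^*(\delta+\Im\Sigma)\vb P .
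\]
The equality gives $\Im K'\ge c\av{\D^*\D}>0$ for some $c>0$, because $\A\neq0$. The inequality then gives $-\Im (K'^{-1})\ge\av{(1+\vb a)^*(\delta+\Im\Sigma)(1+\vb a)}$. Together with \eqref{imS}, this yields
\begin{equation}\label{imW}
-\Im W'\ \ge\ \delta+\Phi(V),\qquad\text{where}\quad \Phi(Z)=\big\langle\vb a^*\av{\vb b^*Z\vb b}\,\vb a\big\rangle .
\end{equation}

Next we compute entries. Formula \eqref{schur} and Definition~\ref{defR} give
\begin{equation}\label{KS}
K=\begin{pmatrix}G/s&\overline E\\E&sG\end{pmatrix},\qquad
\Sigma=\begin{pmatrix}s\R_1&\R_2\\ \overline{\R_2}&\R_1/s\end{pmatrix}.
\end{equation}
By \eqref{imS}, $\R_1=ir$ with $r\ge0$. The operator in \eqref{defQ} is therefore invertible, since
\begin{equation}\label{Qpos}
-\Q=\epsilon^2+\epsilon r\,(s\A\A^*+1/s)+r^2\A\A^*+\X\X^*\ \ge\ \epsilon^2 .
\end{equation}
Now $\vb H$ is the matrix \eqref{schur} with $\vb L=\omega-s\R_1\A\A^*$ and $t=\omega-\R_1/s$, so
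\begin{gather*}
K'_{11}=t\,\tau[\A\A^*\Q^{-1}],\qquad K'_{21}=\overline{K'_{12}}=-\tau[\A\X^*\Q^{-1}],\\
K'_{22}=\tau[\vb L\Q^{-1}]=s^2K'_{11}+\omega\big(\tau[\Q^{-1}]-s^2\tau[\A\A^*\Q^{-1}]\big).
\end{gather*}
Comparing with \eqref{KS}, the system \eqref{system} says exactly that $K'=K$, that is, $W'=W$.

\paragraph{Step 2. A solution exists.}
The matrices $\Sigma$, $K'$ and $K'^{-1}$ have imaginary diagonal entries and conjugate off-diagonal entries, so $W'$ has the same form as $W$. By \eqref{imW}, the continuous map $W\mapsto W'$ takes its values in the closed convex set $\mathcal W\subset\mathbb R^4$ of such matrices with $V\ge\delta$.

Applying $\av{\cdot}$ to $(W-\BB)(1+\vb b)=K^{-1}$ gives $\Sigma=\av{\BB(1+\vb b)}$. For $W\in\mathcal W$, it follows from \eqref{imS} that
\[
\Sigma^*\Sigma\le\ell^2\big(1+\av{\vb b^*\vb b}\big)\le\ell^2\big(1+\|\Sigma\|/\delta\big).
\]
So $\Sigma$ stays in a compact subset of $\{\Im\Sigma\ge0\}$. As $W'$ is a continuous function of $\Sigma$ on that set, the image of $\mathcal W$ is bounded. Brouwer's theorem, on the intersection of $\mathcal W$ with a large closed ball, gives a fixed point.

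\paragraph{Step 3. Every solution gives the resolvent.}
Let $W'=W$. We claim that
\begin{equation}\label{key}
\tau[\vb C\,\vb G_{ij}]=\tau[\vb C\,\vb H_{ij}]\qquad\text{for all }\vb C\in\mathcal A\text{ and }i,j\in\{1,2\}.
\end{equation}
Put $\Delta=\BB-\Sigma=K^{-1}-\vb T^{-1}$. The definitions and $K'=K$ give
\[
\vb G^{-1}=\vb H^{-1}-\D\Delta\D^*,\qquad K^{-1}\vb b=\Delta(1+\vb b),\qquad \D^*\vb H\D K^{-1}=1+\vb a .
\]
Therefore
\[
\vb G^{-1}\,\vb H\D K^{-1}\vb b=\D\Delta(1+\vb b)-\D\Delta(1+\vb a)\vb b=\D\Delta\,(1-\vb a\vb b).
\]
In other words, $\vb G\D\Delta=\vb H\D K^{-1}\vb b+\vb G\D\Delta\,\vb a\vb b$. Iterating this in the resolvent identity $\vb G=\vb H+\vb G\D\Delta\D^*\vb H$, we obtain for every $n$
\begin{equation}\label{series}
\vb G=\vb H+\sum_{m=0}^{n}\vb H\D K^{-1}\,\vb b(\vb a\vb b)^m\,\D^*\vb H+\vb G\D\Delta\,\vb a(\vb b\vb a)^{n}\vb b\,\D^*\vb H .
\end{equation}
Multiply an entry of \eqref{series} by $\vb C$ and take the trace. By cyclicity, the sum contributes terms $\tau[\vb C'(\vb b\vb a\cdots\vb a\vb b)_{kl}]$ with $\vb C'\in\mathcal A$. Split $\vb C'$ into a scalar and an element of trace zero. Both parts give zero by freeness.

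It remains to show that the last term of \eqref{series} is negligible. In $\av{\cdots\vb a^*\vb b^*V\vb b\vb a\cdots}$, freeness lets us replace the middle factor $\vb b^*V\vb b$ by its mean, since the difference is an alternating product of centered factors. We may then replace $\vb a^*\av{\vb b^*V\vb b}\vb a$ by its mean $\Phi(V)$, and so on outwards. Thus
\[
\big\langle((\vb b\vb a)^n)^*\,V\,(\vb b\vb a)^n\big\rangle=\Phi^n(V).
\]
At a fixed point, \eqref{imW} reads $\Phi(V)\le V-\delta\le\theta V$, with $\theta=1-\delta/\|V\|\in[0,1)$. The linear map $\Phi$ preserves order, so $\Phi^n(V)\le\theta^nV$. Since $V\ge\delta$, the entries of $(\vb b\vb a)^n$ tend to zero in $L^2(\tau)$. By cyclicity and the Cauchy--Schwarz inequality, the contribution of the last term tends to zero. This proves \eqref{key}.

Taking $\vb C=1$ gives $\g_2=-\tau[\X^*\Q^{-1}]$ and $\g_1=t\,\tau[\Q^{-1}]$, and the latter equals $sG$ by \eqref{system}. This is \eqref{output}. Since $\tau$ is faithful and $\vb H_{ij}\in\mathcal A$, the identity \eqref{key} determines $\vb H$. In turn $\vb H$ determines $\Sigma$, because $\A\ne0$, and hence $W=\Sigma+\av{\D^*\vb H\D}^{-1}$. So the solution is unique. It satisfies $\eta=\sqrt{\det V}\ge\delta$. The bounds of Step~2 are locally uniform in $\epsilon$, so compactness and uniqueness give continuity in $\epsilon$. Part (i) is proved.

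\paragraph{Step 4. The limit $\epsilon\downarrow0$.}
We only need to control $s$. Let $\vb Y=z-\A\B$ and $\vb S=(\epsilon^2+\vb Y\vb Y^*)^{-1}$. For $i=j=1$, the identity \eqref{key} reads
\begin{equation}\label{key11}
\tau[\vb C\vb S]=\lambda\,\tau[\vb C(-\Q)^{-1}]\quad(\vb C\in\mathcal A),\qquad\text{where}\quad\lambda=1+\frac{r}{s\epsilon}.
\end{equation}
Hence $s^2=\tau[\vb S]/\tau[\A\A^*\vb S]\ge\ell^{-2}$. Suppose that
\begin{equation}\label{nondeg}
\vb Y\vb Y^*+\A\A^*\ge c\quad\text{for some }c>0 .
\end{equation}
Then $c\,\tau[\vb S]\le1+\tau[\A\A^*\vb S]$. For $\epsilon\le1$ we also have $\tau[\A\A^*\vb S]\ge\tau[\A\A^*]/(1+\|\vb Y\|^2)$. So $s$ and $1/s$ stay bounded as $\epsilon\downarrow0$. By \eqref{Qpos}, with $\Q_0$ evaluated at the same $\R_1,\R_2$ as $\Q$,
\begin{equation}\label{QQ0}
\|\Q-\Q_0\|=O(\epsilon^2+\epsilon r).
\end{equation}

Condition \eqref{nondeg} holds for $z\ne0$, because $|z|^2=|\vb Y+\A\B|^2\le2\vb Y\vb Y^*+2\ell^2\A\A^*$. It also holds if $z=0$ is regular, because $\Q_0$ is then an invertible multiple of $\A\A^*$. At a regular point we therefore have $s\omega\to0$ and $\Q^{-1}\to\Q_0^{-1}$ in norm along the given sequence. The first two equations of \eqref{system} become \eqref{system0}. The formulas $\g_2=-\tau[\X^*\Q^{-1}]$ and $\g_1^2=G(s\omega-\R_1)\tau[\Q^{-1}]$, both from \eqref{output}, become \eqref{output0}. \qed

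\subsection{Proof of Results \ref{bulk} and \ref{outside}}\label{proofapp}

In both cases \eqref{nondeg} holds, so $s$ and $1/s$ are bounded as $\epsilon\downarrow0$. We write $G=i\gamma$ and $\R_1=ir$.

\begin{proof}[Proof of Result~\ref{bulk}]
Since $s\gamma\to\oo(z)>0$, both $\gamma$ and $1/\gamma$ are bounded. Definition~\ref{defR} gives
\[
\gamma\le\frac{\eta}{\eta^2+(|\zeta|-\ell)_+^2},\qquad
r+\eta=\frac{\gamma}{\gamma^2+|E|^2},\qquad
|\R_2-\zeta|\le\frac1\gamma .
\]
So $\eta,\zeta,r,\R_2$ are bounded, and we choose a sequence $\epsilon\downarrow0$ along which they converge.

Along this sequence $E$ is bounded. Indeed, if $\R_2\to0$, then $-\Q\ge\X\X^*\to|z|^2$, and \eqref{system} bounds $E$. Otherwise we use $z=\X+\R_2\A$ to write $\R_2E=z\g_2+\tau[\X\X^*\Q^{-1}]$, where the last trace lies in $[-1,0]$.

It follows that $r+\eta$ has a positive limit. We claim that $\lim r>0$. This is clear if $\eta\to0$. If $\lim\eta>0$, then $\lim r$ is the value of $r$ at some $(\eta,\zeta)$ with $\eta>0$. By \eqref{imS}, that value vanishes only if $\vb b=0$. This would make the entries of $\vb T$, and hence $\B$, scalar.

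Finally $|z|^2\le2\X\X^*+2|\R_2|^2\A\A^*$. As $z\neq0$ and $\lim r>0$, the limit of $-\Q_0=r^2\A\A^*+\X\X^*$ is invertible.
\end{proof}

\begin{proof}[Proof of Result~\ref{outside}]
Here $c\le\vb S\le1/c$ for some $c>0$ and all $\epsilon\le1$. In particular $\g_1$ and $G=\g_1/s$ tend to zero. Testing \eqref{key11} against positive $\vb C\in\mathcal A$ gives
\[
c\lambda\le-\Q\le\lambda/c .
\]

Suppose first that $\lambda$ is bounded along some sequence $\epsilon\downarrow0$. Then $r=s\epsilon(\lambda-1)\to0$, and $\R_2$ is bounded because $\X\X^*\le-\Q$ and $\A\ne0$. Along a subsequence $\R_2$ converges. By \eqref{QQ0}, the limit of $-\Q_0$ is at least $c$. This is the first case.

Otherwise $\lambda\to\infty$. The error in \eqref{QQ0} is $O(\epsilon^2\lambda)$, so $-\Q_0\ge c\lambda/2$ for small $\epsilon$. This forces $|\R_1|+|\R_2|\to\infty$. Moreover
\[
\|\R_1\Q_0^{-1}\|=O(r/\lambda)=O(\epsilon),\qquad \|\X^*\Q_0^{-1}\|^2\le\|\Q_0^{-1}\|\to0,
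\]
so the right-hand sides of \eqref{system0} and \eqref{output0} tend to zero. The second bound also holds for $\Q$, and gives $E\to0$ and $\g_2\to0$.
\end{proof}

\subsection{Agreement with the spherical integral}\label{spherical}

In \cite{BPR}, the principal branches are $\partial_\alpha\mathcal H$ and $2\partial_\beta\mathcal H$, where $\partial_\beta$ is the Wirtinger derivative and
\[
\mathcal H(\alpha,\beta)=\lim_{N\to\infty}\mathcal H_N,\qquad
\mathcal H_N=\frac1{2N}\log\E_{\vb U}\exp\big(2N\Re(\phi_1^*\vb U\B_N\vb U^*\phi_2)\big),
\]
for $\|\phi_1\|^2=\|\phi_2\|^2=\alpha$ and $\phi_1^*\phi_2=\beta$. Their link with \eqref{R12} is obtained there by replicas, and in \cite{BPphase} at saddle point level. We prove it by the Gaussian change of measure of Guionnet and Ma\"{\i}da \cite{GM}; see \cite{BM} for a related operator-valued result.

\begin{lemma}\label{lemH}
Let $\B_N$ be deterministic, of norm at most $\ell$, with $*$-moments converging to those of $\B$. For small $\alpha$ and $|\beta|<\alpha$, the limit $\mathcal H$ exists, and $\partial_\alpha\mathcal H$ and $2\partial_\beta\mathcal H$ are convergent power series in $\alpha,\beta,\bar\beta$. For all large $\eta$ and all $\zeta$, the values of these series at $(\alpha,\beta)=(G,E)$ are the numbers \eqref{R12}.
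\end{lemma}

\begin{proof}
For $K,\Sigma\in M_2(\C)$ and $\Delta=\BB-\Sigma$, consider the equation
\begin{equation}\label{ift}
\av{\Delta(1-K\Delta)^{-1}}=0 .
\end{equation}
At $K=0$ it reads $\Sigma=\av\BB$. By the implicit function theorem, it has a unique solution $\Sigma=\R(K)$ near $\av\BB$ for small $K$, and $\R$ is holomorphic. Multiplying \eqref{ift} by $K$ gives $\av{(1-K\Delta)^{-1}}=1$.

Fix a small $K>0$. Then $\Sigma=\R(K)$ is Hermitian by uniqueness. Let $\Delta_N$ be $\Delta$ with $\B_N$ in place of $\B$. Let $\mathbb P_0$ and $\mathbb P_1$ be the Gaussian laws of $\phi=(\phi_1,\phi_2)\in\C^{2N}$ with densities proportional to $e^{-N\phi^*K^{-1}\phi}$ and $e^{-N\phi^*(K^{-1}-\Delta_N)\phi}$. Consider the Gram matrix $\Gamma_{ij}=\phi_j^*\phi_i$. Its mean is $K$ under $\mathbb P_0$, and tends to $\av{(K^{-1}-\Delta)^{-1}}=K$ under $\mathbb P_1$. Under both laws its entries have variance $O(1/N)$.

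For any pair of vectors, $\mathcal H_N$ depends only on $\Gamma$. It is continuous in $\Gamma$ uniformly in $N$, as one sees by taking for $\phi_1,\phi_2$ the rows of $\Gamma^{1/2}$ padded with zeros. Since $\mathbb P_0$ is invariant under a common rotation of $\phi_1$ and $\phi_2$, every neighbourhood $O$ of $K$ satisfies
\[
\mathbb P_1(\Gamma\in O)=\det(1-K\Delta_N)\;\E_0\Big[1_{\{\Gamma\in O\}}\,e^{2N\mathcal H_N(\Gamma)-N\Tr(\Sigma\Gamma)}\Big].
\]
Both laws give the event $\Gamma\in O$ a probability tending to one. Taking $\frac1N\log$, letting $N\to\infty$ and shrinking $O$, we get
\[
2\mathcal H(K)=\Tr(\Sigma K)-\Tr\av{\log(1-K\Delta)} .
\]
By \eqref{ift} and $\av{(1-K\Delta)^{-1}}=1$, the differential of the last trace is $\Tr(K\,d\Sigma)$. Thus $2\,d\mathcal H=\Tr(\R(K)\,dK)$. For $K=\left(\begin{smallmatrix}\alpha&\bar\beta\\ \beta&\alpha\end{smallmatrix}\right)$, this gives the power series
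\begin{equation}\label{dH}
\partial_\alpha\mathcal H=\tfrac12\Tr\R(K),\qquad 2\partial_\beta\mathcal H=\R(K)_{12}.
\end{equation}

Now take $K$ and $\Sigma$ from \eqref{KS} with $s=1$. They solve \eqref{ift}, because $(1-K\Delta)^{-1}=1+\vb b$ and $\Delta(1+\vb b)=K^{-1}\vb b$. As $\eta\to\infty$ we have $\|\vb T\|\le1/\eta$, so $K\to0$ and $\vb TW=1+\vb T\BB\to1$, uniformly in $\zeta$. Hence $1+\vb b=\vb TW\av{\vb TW}^{-1}\to1$ and $\Sigma=\av{\BB(1+\vb b)}\to\av\BB$. So $\Sigma=\R(K)$ for large $\eta$, and by \eqref{KS} the right-hand sides of \eqref{dH} equal $\R_1$ and $\R_2$.
\end{proof}

\begin{remarks}
\item For random $\B_N$, the lemma applies to typical realizations. The definition in \cite{BPR} also averages over $\B_N$ inside the logarithm. This changes nothing if the norms are bounded and the moments concentrate faster than exponentially in $N$, since the exponent is $O(N)$. In general the averaged integral can be altered by an event of probability $1/N$, which has no effect on $\g$ or $\oo$. The transforms in Result~\ref{main} must then be those of a typical realization.
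\end{remarks}

\end{document}
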